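\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\Lc}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\dtk}[1]{\frac{\mathrm{d}^{#1}}{\mathrm{d}t^{#1}}}
\newcommand{\sn}[1]{{\lvert\kern-0.25ex\lvert\kern-0.25ex\lvert #1
  \rvert\kern-0.25ex\rvert\kern-0.25ex\rvert}}

\title{\LARGE\bf A short proof of the compositional consensus theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work concerns high-order consensus protocols obtained by connecting
$n$ first-order protocols in series. Hansson and Tegling proved that such a
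composition is well posed and achieves $n$th-order consensus if the outermost
protocol is well posed and achieves consensus, while the others use relative
feedback, are globally Lipschitz, are input-to-state stable in a disagreement
seminorm for small inputs, and obey smoothness bounds. We give a short proof
of their theorem in its full nonlinear and time-varying generality. The proof
removes one factor at a time and projects out the network average before
differentiating. This gives a single identity that accounts both for the
initial conditions and for the agreement of all derivatives, and no auxiliary
lemmas are needed. The identity also shows that the derivatives approach the
internal states of the series connection.
\end{abstract}

\section{Introduction}
Reaching agreement through local measurements is a basic task in the control
of networks. For single integrators the task is well understood, also when
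the interactions change over
time~\cite{jadbabaie,olfati,moreau,renbeard}. Applications such as vehicle
formations require more, since velocities and possibly higher derivatives
must agree as well. The conventional linear protocols for this high-order
problem~\cite{ren} can lose stability as the network grows~\cite{fragility}.

One response is to design the closed loop so that first-order theory applies
to it. Cheng, Hou, and Tan~\cite{cheng} achieve such a reduction using
absolute feedback. With relative feedback only, Hansson and Tegling
introduced \emph{serial consensus}~\cite{serial} and then its nonlinear and
time-varying extension, \emph{compositional consensus}~\cite{HT},
\[
\Big(\dt+\Lc_n\Big)\circ\cdots\circ\Big(\dt+\Lc_1\Big)(x)=0.
\]
Their main result, \cite[Theorem~1]{HT}, gives conditions on the individual
operators $\Lc_k$ under which this system has a unique solution and achieves
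$n$th-order consensus.

The only earlier proof that we know of is the original one, which rests on
three lemmas. One shows that the internal states of the series connection
achieve consensus. Another translates between these states and the
derivatives of $x$. It relies on the third, which states that the chain-rule
expansions of $\dtk{j}\Lc_k(z,t)$ do not change when $z,\dot z,\dots,z^{(j)}$
are shifted independently in the consensus direction.

In this work we prove the theorem directly, with no added hypotheses. Let $P$
be the projection that subtracts the network average. Relative feedback means
that $\Lc_k(x,t)=\Lc_k(Px,t)$, and $P$ commutes with differentiation. If this
substitution is made \emph{before} differentiating, the assumed derivative
bounds become bounds in terms of disagreement, and no invariance of the
expansions has to be proved. An induction on $n$ then reduces the theorem to
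the one equation $\dot x=-\Lc_1(x,t)+y$.

The tools are classical. Subtracting the average is standard in consensus
theory~\cite{olfati}, and $P$ is used in~\cite[Proposition~6]{HT} to define a
seminorm. That input-to-state stability (ISS) turns vanishing inputs into
vanishing states is the usual argument for
cascades~\cite{sontag},~\cite[Section~4.9]{khalil}, and we apply it after the
same kind of shift as in~\cite{HT}. Our contribution is the reduction just
described.

\paragraph*{Paper Outline}
After fixing notation, we describe the system and the assumptions in
Section~\ref{sec:problem}. Section~\ref{sec:main} contains the theorem, its
complete proof, and a comparison with the original argument.
Section~\ref{sec:app} draws further consequences from the proof, and
Section~\ref{sec:concl} concludes. The Appendix matches our formulation with
that of~\cite{HT}; no proof depends on it.

\subsection{Mathematical preliminaries}\label{sec:prelim}
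\paragraph*{Norms and other notation}
We fix a norm $\|\cdot\|$ on $\R^N$, write $\1$ for the vector of ones, and set
\[
P=I-\1\1^\top/N.
\]
Thus $P\1=0$ and $(I-P)z\in\mathrm{span}(\1)$ for all $z$. A seminorm
$\sn{\cdot}$ with kernel $\mathrm{span}(\1)$ satisfies $\sn{z}=\sn{Pz}$ and is
a norm on the range of $P$. Hence $\sn{z(t)}\to0$ if and only if $Pz(t)\to0$.

Curves are defined on $[0,\infty)$, and limits refer to $t\to\infty$ unless
otherwise stated. As in~\cite{khalil}, the class $\mathcal K$ consists of the
continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$.
A continuous function $\beta(r,s)$ is in $\mathcal{KL}$ if it is of class
$\mathcal K$ in $r$ and decreases to $0$ as $s\to\infty$.

\paragraph*{Differential equations}
A solution of $\dot z=f(z,t)$ is a locally absolutely continuous curve that
satisfies the equation almost everywhere. We use the global
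Picard--Lindel\"of theorem~\cite[Theorem~3.2]{khalil} in the following form.
\emph{If $f\in C^m$, $m\ge0$, is globally Lipschitz in $z$, uniformly in $t$,
then each $z(0)$ gives exactly one solution on $[0,\infty)$, and this solution
is $C^{m+1}$.} The last assertion follows from
$z(t)=z(0)+\int_0^t f(z(s),s)\,\mathrm ds$, one derivative at a time.

\subsection{Consensus}
We express the usual notion of agreement~\cite{ren,HT} through~$P$.

\begin{definition}[$n$th-order consensus]
A curve $x\in C^{n-1}$ achieves \emph{$n$th-order consensus} if
$Px^{(j)}(t)\to0$ for $j=0,\dots,n-1$. For $n=1$ we simply say that $x$
achieves \emph{consensus}.
\end{definition}

\noindent The condition $Pz(t)\to0$ holds exactly when all differences
$z_i(t)-z_l(t)$ tend to zero, or equivalently when $\|z(t)-\1a(t)\|\to0$ for
some scalar function $a$.

\section{Problem Setup}\label{sec:problem}
Consider $N$ agents with $n$th-order integrator dynamics and positions
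$x(t)\in\R^N$. Given operators $\Lc_k:\R^N\times[0,\infty)\to\R^N$, the
controller of~\cite{HT} produces the closed loop
\begin{equation}\label{eq:comp}
\Big(\dt+\Lc_n\Big)\circ\cdots\circ\Big(\dt+\Lc_1\Big)(x)=0,
\end{equation}
with initial condition $x(0),\dots,x^{(n-1)}(0)$. The factors are applied in
turn. That is, $x$ solves~\eqref{eq:comp} if $x=\xi_1$ for a solution of
\begin{equation}\label{eq:cascade}
\begin{aligned}
\dot\xi_k&=-\Lc_k(\xi_k,t)+\xi_{k+1},\qquad k=1,\dots,n-1,\\
\dot\xi_n&=-\Lc_n(\xi_n,t).
\end{aligned}
\end{equation}
Serial consensus is the case $\Lc_k(z,t)=L_kz$ with constant graph
Laplacians $L_k$.

\subsection{Assumptions}
The following are Assumptions~1--4 of~\cite{HT}, with misprints treated as
explained in Appendix~\ref{app:reading}. We need them only for $k\le n-1$.
The first says that only differences between agents are measured.

\begin{ass}[Relative feedback]\label{ass:rel}
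For all $z\in\R^N$, $a\in\R$, and $t\ge0$, we have
$\Lc_k(z+\1a,t)=\Lc_k(z,t)$.
\end{ass}

The next two concern the solvability and robustness of each first-order
protocol.

\begin{ass}\label{ass:lip}
The operator $\Lc_k(z,t)$ is piecewise continuous in $t$ and globally
Lipschitz in $z$, uniformly in $t$.
\end{ass}

\begin{ass}\label{ass:iss}
There are $M_k>0$, $\gamma_k\in\mathcal K$, and a seminorm $\sn{\cdot}$ with
kernel $\mathrm{span}(\1)$ such that the following holds for every $T\ge0$.
If $w$ is continuous and $\|w(t)\|\le M_k$ for $t\ge T$, then the solutions of
$\dot z=-\Lc_k(z,t)+w$ satisfy
\[
\sn{z(t)}\le\beta_k\big(\sn{z(T)},t-T\big)
 +\gamma_k\Big(\sup_{s\ge T}\|w(s)\|\Big)
\]
for $t\ge T$, where $\beta_k\in\mathcal{KL}$ may depend on $T$.
\end{ass}

The last one controls the time derivatives of the feedback.

\begin{ass}\label{ass:smooth}
The operator $\Lc_k$ is $C^{n-1-k}$. For each $j=0,\dots,n-1-k$ there is
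$\alpha_{k,j}\in\mathcal K$ such that
\[
\Big\|\dtk{j}\Lc_k(z(t),t)\Big\|
\le\alpha_{k,j}\Big(\max_{0\le i\le j}\|z^{(i)}(t)\|\Big)
\]
for all curves $z\in C^{n-1-k}$ and all $t\ge0$.
\end{ass}

\section{Main Results}\label{sec:main}
We now state and prove the theorem of Hansson and Tegling.

\begin{theorem}[{cf.~\cite[Theorem~1]{HT}}]\label{thm:main}
Let $\Lc_1,\dots,\Lc_{n-1}$ satisfy
Assumptions~\ref{ass:rel}--\ref{ass:smooth}. Suppose that for every $z(0)$
the system $\dot z=-\Lc_n(z,t)$ has a unique solution, and that this solution
achieves consensus. Then every solution of~\eqref{eq:comp} is $C^{n-1}$ and
achieves $n$th-order consensus, and there is exactly one solution for each
choice of $x(0),\dots,x^{(n-1)}(0)$.
\end{theorem}

\begin{proof}
We use induction on $n$. The case $n=1$ is the hypothesis on $\Lc_n$. For
$n\ge2$, a curve $x$ solves~\eqref{eq:comp} exactly when
\begin{equation}\label{eq:step}
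\dot x=-\Lc_1(x,t)+y
\end{equation}
for a solution $y$ of the composition of $\Lc_2,\dots,\Lc_n$. The induction
hypothesis applies to this shorter composition, since lowering both $n$ and
$k$ by one leaves Assumption~\ref{ass:smooth} unchanged. In particular,
$y\in C^{n-2}$ and $Py^{(j)}\to0$ for $j\le n-2$.

Given $y$ and $x(0)$, the Picard--Lindel\"of theorem provides exactly one
solution of~\eqref{eq:step}, and it is $C^{n-1}$. By
Assumption~\ref{ass:rel}, we may replace $\Lc_1(x,t)$ by $\Lc_1(Px,t)$
in~\eqref{eq:step}. Differentiation then gives
\begin{equation}\label{eq:key}
y^{(j)}-x^{(j+1)}=\dtk{j}\Lc_1(Px,t),\qquad 0\le j\le n-2.
\end{equation}

\emph{Initial conditions.} By the above and the induction hypothesis, each
tuple $(x(0),y(0),\dots,y^{(n-2)}(0))$ belongs to exactly one solution. At
$t=0$, the chain rule makes the right side of~\eqref{eq:key} a fixed function
of $x(0),\dots,x^{(j)}(0)$. These equations can thus be solved successively
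for $\dot x(0),\dots,x^{(n-1)}(0)$, so they define a bijection between such
tuples and the tuples $(x(0),\dots,x^{(n-1)}(0))$. This proves existence and
uniqueness.

\emph{Positions.} Let $z(t)=x(t)-\int_0^t(I-P)y(s)\,\mathrm ds$. Since
$z-x\in\mathrm{span}(\1)$, Assumption~\ref{ass:rel} and~\eqref{eq:step} give
$\dot z=-\Lc_1(z,t)+Py$. As $Py\to0$, Assumption~\ref{ass:iss} applies for all
large $T$ and yields
\[
\limsup_{t\to\infty}\,\sn{z(t)}\le\gamma_1\Big(\sup_{s\ge T}\|Py(s)\|\Big).
\]
Letting $T\to\infty$, we obtain $Px=Pz\to0$.

\emph{Derivatives.} Apply Assumption~\ref{ass:smooth} to the curve $Px$
in~\eqref{eq:key}. For $0\le j\le n-2$, this gives
\begin{equation}\label{eq:bound}
\|y^{(j)}-x^{(j+1)}\|\le
\alpha_{1,j}\Big(\max_{0\le i\le j}\|Px^{(i)}\|\Big).
\end{equation}
If $Px,\dots,Px^{(j)}$ tend to zero, then so does $y^{(j)}-x^{(j+1)}$. Since
$Py^{(j)}\to0$, it follows that $Px^{(j+1)}\to0$. Taking $j=0,\dots,n-2$ in
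turn completes the proof.
\end{proof}

\begin{rem}
The statement in~\cite{HT} also requires that $\Lc_n$ use relative feedback
and that the unperturbed systems with $k<n$ be well posed and achieve
consensus. The proof does not call on these hypotheses, so we have left them
out.
\end{rem}

\begin{rem}
The classical solutions of~\cite[Remark~1]{HT} are covered as well. Suppose in
addition that $\Lc_k\in C^{n-k}$ for all $k\le n$. Then $\xi_n\in C^1$, and
the Picard--Lindel\"of theorem gives $\xi_k\in C^{n-k+1}$ for
$k=n-1,\dots,1$. Hence $x\in C^n$, and~\eqref{eq:comp} holds at every $t$.
\end{rem}

\subsection{Comparison with the original proof}
In~\cite{HT}, the disagreement of $\xi_k^{(i)}$ is measured by
$\xi_k^{(i)}-\1a_{k+i}$, where $a_{k+i}$ is a consensus trajectory of the
state $\xi_{k+i}$. Since $a_{k+i}$ need not be the $i$th derivative of $a_k$,
these shifted vectors need not be the successive derivatives of one curve, and
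Assumption~\ref{ass:smooth} does not apply to them directly. This is the
reason for the invariance result~\cite[Lemma~7]{HT}, which is proved by an
induction on the partial derivatives of the chain-rule expansions. In
contrast, the vectors $Px^{(i)}$ are the derivatives of the curve $Px$. The
bound~\eqref{eq:bound} is therefore just an instance of
Assumption~\ref{ass:smooth}, and that lemma has no counterpart here.

The second saving comes from the induction on $n$. The proof
of~\cite[Lemma~2]{HT} eliminates derivatives recursively, in order to express
each $\dtk{j}\Lc_k(\xi_k,t)$ through $\xi_k,\dots,\xi_{k+j}$, and then tracks
the whole array $\xi_k^{(j)}$. We deal only with one operator and two curves,
and need no such elimination.

Two ideas are retained from~\cite{HT}. One is that the change of initial
data is triangular, which for a single factor is visible in~\eqref{eq:key}.
The other is the step on positions, which is the argument
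of~\cite[Lemma~3]{HT} with the network average as the consensus trajectory.

\section{Applications of the Argument}\label{sec:app}
The convergence part of the proof never uses how $\xi_n$ is generated.
Moreover, \eqref{eq:bound} bounds the whole vector $y^{(j)}-x^{(j+1)}$,
including its average. Together these observations give the following.

\begin{proposition}\label{prop:input}
Let $\Lc_1,\dots,\Lc_{n-1}$ satisfy
Assumptions~\ref{ass:rel}--\ref{ass:smooth}, let $\xi_n$ be any continuous
curve, and let $\xi_1,\dots,\xi_{n-1}$ solve the first $n-1$ equations
of~\eqref{eq:cascade}. Then $x=\xi_1$ is $C^{n-1}$, and it achieves
$n$th-order consensus if and only if $\xi_n$ achieves consensus. In that case,
\[
x^{(k-1)}(t)-\xi_k(t)\to0,\qquad k=1,\dots,n.
\]
\end{proposition}

\begin{proof}
The case $n=1$ is trivial. For $n\ge2$, assume the proposition for
$\xi_2,\dots,\xi_n$ and put $y=\xi_2\in C^{n-2}$. The proof of
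Theorem~\ref{thm:main} shows that $x\in C^{n-1}$, that~\eqref{eq:bound} holds,
and that $x$ achieves $n$th-order consensus if $y$ achieves $(n-1)$th-order
consensus.

Conversely, if $x$ achieves $n$th-order consensus, then~\eqref{eq:bound} gives
$y^{(j)}-x^{(j+1)}\to0$ for $j\le n-2$, so $y$ achieves $(n-1)$th-order
consensus. The induction hypothesis now gives the equivalence. It also gives,
for $2\le k\le n$,
\[
x^{(k-1)}-\xi_k=\big(x^{(k-1)}-y^{(k-2)}\big)+\big(y^{(k-2)}-\xi_k\big)\to0.
\]
For $k=1$ the difference is zero.
\end{proof}

In particular, $\xi_n$ may come from any delayed protocol that achieves
consensus, as observed in~\cite[Section~IV-C]{HT}. The proposition can also
identify the value on which the agents agree.

\begin{example}
Let the inner operators satisfy Assumptions~\ref{ass:rel}--\ref{ass:smooth},
and let $\Lc_n(z,t)=Lz$, where $L$ is the Laplacian of a graph with a directed
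spanning tree. Then zero is a simple eigenvalue of $L$ and the other
eigenvalues have positive real parts~\cite{renbeard}. Hence
$e^{-Lt}\to\1v^\top$, where $v^\top L=0$ and $v^\top\1=1$, and
Proposition~\ref{prop:input} gives $x^{(n-1)}(t)\to\1v^\top\xi_n(0)$. In a
vehicle formation with $n=2$, every velocity therefore tends to
\[
v^\top\big(\dot x(0)+\Lc_1(x(0),0)\big),
\]
even when $\Lc_1$ is nonlinear and time-varying.
\end{example}

\section{Conclusions}\label{sec:concl}
We have given a short proof of the compositional consensus theorem of Hansson
and Tegling. Under Assumptions~\ref{ass:rel}--\ref{ass:smooth}, each inner
factor raises the order of consensus by one. ISS provides agreement of the
positions, and the identity~\eqref{eq:key} passes agreement from the input of
the factor to the derivatives of its output. Like the original, the argument
is asymptotic and concerns a fixed network. It does not address transient
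bounds that are uniform in $N$, a question raised in~\cite{HT}.

\appendix
\subsection{Relation to the printed statement}\label{app:reading}
Our formulation differs from the text of~\cite{HT} in the following details.
\begin{enumerate}
\item Theorem~1 and Assumption~3 of~\cite{HT} print the first-order systems
with $+\Lc_k$, while the state-space form, proofs, and examples there use
$-\Lc_k$. The minus sign is necessary. For $n=1$, $N\ge2$, and
$\Lc_1(z,t)=-Pz$, the system $\dot z=\Lc_1(z,t)$ achieves consensus,
but~\eqref{eq:comp} becomes $\dot x=Px$, which does not.
\item Assumption~3 is printed with $\beta_k(\cdot,t)$. Since
$\beta_k(r,t)\le\beta_k(r,t-T)$, the printed bound implies ours.
\item Assumption~4 is printed with $z^{(j)}$ inside the maximum over $i$.
Since $\alpha_{k,j}$ is increasing, the printed bound again implies ours.
\item The condition $\gamma(0)=0$ for $\gamma\in\mathcal K$ is not spelled out
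in~\cite{HT}. It is part of the convention of~\cite{khalil} adopted there,
and the original proof uses it.
\item The problem setup of~\cite{HT} lists $x^{(n)}(0)$ among the initial
data. The proof there prescribes $x(0),\dots,x^{(n-1)}(0)$, as we do.
\end{enumerate}

\subsection{The notion of solution}\label{app:solution}
The weak solution of~\cite{HT} is constructed through~\eqref{eq:cascade},
which we took as the definition. Under the hypotheses of the theorem, one
cannot require in addition that $x^{(n)}$ exist almost everywhere.

To see this, let $n=2$, $N\ge2$, $\Lc_2(z,t)=Pz$, and $\Lc_1(z,t)=c(t)Pz$,
where $c:[0,\infty)\to[1,2]$ is continuous and nowhere differentiable. The
hypothesis on $\Lc_2$ and Assumptions~\ref{ass:rel}, \ref{ass:lip},
and~\ref{ass:smooth} are immediate. Assumption~\ref{ass:iss} holds because
$P\dot z=-c(t)Pz+Pw$ implies
\[
\|Pz(t)\|\le e^{-(t-T)}\|Pz(T)\|+\|P\|\sup_{s\ge T}\|w(s)\|.
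\]
A solution with $\xi_2=0$ and $Px(0)\ne0$ has the velocity
\[
\dot x(t)=-c(t)\,e^{-\int_0^tc(s)\,\mathrm ds}\,Px(0),
\]
which is nowhere differentiable.

\end{document}
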